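# A Rule of Signs for the Optimal Rate of Investment in Growth Models with Capital in the Objective Function

Claude

*Autonomous unpublished manuscript*

*We study finite-horizon one-sector growth models with a bounded rate of investment. Production and utility are smooth and concave, and utility depends on consumption and capital and is strictly concave in consumption. Under a complementarity assumption, the optimal rate crosses any level at most $S+1$ times, where $S$ is the number of sign changes of an explicit function of one variable. The bound does not depend on the horizon and is attained for every $S$. We then determine all the models for which the three-phase theorem of Grindea and Samuel holds for every choice of the parameters, the discount factor included. They are those with linear production and a homothetic utility whose relative risk aversion is non-decreasing along rays. The last section treats concrete models, among them Cobb-Douglas production.*

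## 1. INTRODUCTION

Grindea and Samuel [8] solved the MUBELIN model, which has production $\beta K$, utility $C^{1-\alpha}K^\alpha$, no discounting, and a rate of investment confined to $[\gamma,\delta]$. They showed that the maximum principle is sufficient for optimality. Their main qualitative result (Theorem 4.1 and its corollary) is that the optimal rate passes through at most three phases: it equals $\delta$, then decreases strictly, then equals $\gamma$.

Their proof depends on homogeneity, which removes capital from the adjoint equation. We ask what replaces the theorem when homogeneity is lost, and for which models it remains true as it stands.

Capital was put in the utility function by Kurz [10]. Majumdar and Mitra [13] gave conditions for the optimal *stock* to be monotone in such models, and showed that it can also be periodic or chaotic. The closest results on the *rate* of investment concern an infinite horizon and a utility of consumption alone. In continuous time the rate is monotone for Cobb-Douglas production and isoelastic utility [5]. It may overshoot for CES production [7, 15], and conditions for monotonicity or overshooting under more general technologies are given in [3, 11]. Particular finite-horizon problems in continuous time are solved in [9].

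More recently, Ma and Toda [12] established existence, uniqueness and large-wealth asymptotics for a stochastic saving problem with additive utility of wealth. Toda [16] characterized the utilities that make consumption concave in wealth in whole classes of finite-horizon problems. Our second question is of the same type, for a different property.

The assumptions are stated in Section 2: (A1) and (A2) express smoothness, monotonicity and concavity, and (A3) expresses complementarity. We obtain two main results.

1. Under (A1)–(A3), the optimal rate crosses a level $v$ at most $S(v)+1$ times, where $S(v)$ counts the sign changes of the residual of the Euler equation along paths with constant rate $v$. Hence there are at most $2\sup S(v)+3$ phases (Theorem 4.1). The MUBELIN model has $S(v)=0$. The bound on crossings cannot be lowered (Proposition 5.2).
2. Under (A1) and (A2) alone, the three-phase theorem holds for all parameter values, the discount factor included, if and only if production is linear and utility is homothetic with non-decreasing relative risk aversion along rays (Theorem 5.1).

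We know of no earlier form of either result. Some of the tools are classical. Section 3 follows Arrow's sufficiency argument [4], and Proposition 4.2 is a comparison of horizons in the manner of [1, 6]. The residual is a discrete counterpart of the curve of stationary saving rates in the phase diagrams of [5]. Counting intersections under a sign condition on a cross derivative is familiar from the theory of twist maps [2].

## 2. THE CONTROL SYSTEM

### 2.1. Elements of the model

The parameters are
$$\beta>0,\quad 0\le\mu<1,\quad 0<\rho\le1,\quad 0\le\gamma<\delta<1,\quad K_0>0,\quad N\ge1 .$$
Here $\mu$ is the depreciation rate and $\rho$ the discount factor. Put $d=1-\mu$ and $g_u(K)=dK+u\beta f(K)$. The problem is
$$\begin{cases}K_{n+1}=g_{u_n}(K_n),\quad C_n=(1-u_n)\beta f(K_n),\quad u_n\in[\gamma,\delta],\\[2pt] \max\ V=\sum_{n=0}^{N-1}\rho^nU(C_n,K_n).\end{cases}$$

Throughout the paper we assume:

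**(A1)** $f\in C^2(0,\infty)$, $f(0+)=0$, $f'>0$ and $f''\le0$.

**(A2)** $U$ is concave and of class $C^2$ on $(0,\infty)^2$, with $U_C>0$, $U_K\ge0$ and $U_{CC}<0$.

Each $g_u$ is then an increasing bijection of $(0,\infty)$. A step from capital $x$ to capital $y$ is admissible when $(x,y)$ belongs to
$$D=\{(x,y):g_\gamma(x)\le y\le g_\delta(x)\},$$
and its utility is $W(x,y)=U(dx+\beta f(x)-y,\,x)$. Where indicated, we also assume complementarity:

**(A3)** $W_{12}=-[(d+\beta f'(x))U_{CC}+U_{CK}]>0$ on $D$.

This holds automatically if $U_{CK}\le0$, and in particular if $U$ depends on consumption only.

*REMARK*

The MUBELIN model with $0<\alpha<1$ satisfies (A1)–(A3); see the proof of Theorem 5.1. The value $\delta=1$, allowed in [8], needs no separate treatment. The optimal rates there are less than 1, so they remain optimal for some $\delta<1$. The linear limit case $\alpha=0$ is excluded by (A2), and uniqueness can fail in it (take $N=2$, $\beta=1$, $\gamma=0$).

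### 2.2. Necessary conditions for optimality

An optimal control exists, since $V$ is continuous on $[\gamma,\delta]^N$. Along any trajectory write $a_n=U_C(C_n,K_n)$ and $b_n=U_K(C_n,K_n)$, and define
$$\psi_{N-1}=0,\qquad \psi_{n-1}=\rho\,[\,b_n+d\psi_n+w_n\beta f'(K_n)\,],\qquad w_n=(1-u_n)a_n+u_n\psi_n .$$
Put $p_n=\psi_n-a_n$. The chain rule gives
$$\partial V/\partial u_n=\rho^n\beta f(K_n)\,p_n. \tag{1}$$
Every optimal control therefore satisfies
$$p_n(u-u_n)\le0\qquad\text{for all }u\in[\gamma,\delta],\ 0\le n\le N-1. \tag{2}$$
Since $p_{N-1}=-a_{N-1}<0$, an optimal control always ends with $u_{N-1}=\gamma$.

We have $W_2=-U_C$ and $W_1=(d+\beta f')U_C+U_K$, so the adjoint equation may be rewritten as
$$p_{n-1}=W_2(K_{n-1},K_n)+\rho W_1(K_n,K_{n+1})+\rho g_{u_n}'(K_n)\,p_n. \tag{3}$$

## 3. SUFFICIENCY OF THE NECESSARY CONDITIONS

**Theorem 3.1**

Under (A1) and (A2), exactly one admissible control satisfies (2), and it is the unique optimal control.

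*Proof*

Let $\hat u$ satisfy (2), and let $a_n,b_n,\psi_n,w_n$ refer to its trajectory. Backward induction gives $\psi_n\ge0$ and $w_n>0$. By (2), $(1-u)a_n+u\psi_n\le w_n$ for every $u\in[\gamma,\delta]$.

Take another admissible control and put $\Delta_n=K_n-\hat K_n$. We use the concavity of $U$, then the last inequality, then the concavity of $f$:
$$\begin{aligned}U(C_n,K_n)-U(\hat C_n,\hat K_n)+\psi_n\Delta_{n+1}&\le a_n(C_n-\hat C_n)+b_n\Delta_n+\psi_n\Delta_{n+1}\\&\le(b_n+d\psi_n)\Delta_n+w_n\beta[f(K_n)-f(\hat K_n)]\\&\le\rho^{-1}\psi_{n-1}\Delta_n .\end{aligned}$$
Multiply by $\rho^n$ and add. As $\Delta_0=0$ and $\psi_{N-1}=0$, we obtain $V\le\hat V$.

At the first moment where the controls differ, $K_n=\hat K_n$ and $C_n\ne\hat C_n$. The first inequality is then strict, because $U_{CC}<0$. Hence $V<\hat V$. ∎

## 4. QUALITATIVE PROPERTIES OF THE OPTIMAL CONTROL

In this section (A1)–(A3) hold, and $u_n,K_n$ denote the optimal solution.

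*Definition 1*

The *residual* at the level $v\in[0,1)$ is the function
$$E_v(y)=W_2(g_v^{-1}(y),y)+\rho W_1(y,g_v(y)),\qquad y>0 .$$
We denote by $S(v)$ its number of sign changes. This is the supremum of those $r$ for which there are $y_0<\dots<y_r$ with $E_v(y_{i-1})E_v(y_i)<0$ for $1\le i\le r$.

Let $M=U_K/U_C$, and let $a(y)$ and $m(y)$ be the values of $U_C$ and $M$ at the point $((1-v)\beta f(y),y)$. Then
$$E_v(y)=\rho\,a(y)\,[\,d+\beta f'(y)+m(y)\,]-a(g_v^{-1}(y)). \tag{4}$$
Thus $E_v$ is computed directly from the data, and does not involve $N$, $K_0$, $\gamma$ or $\delta$.

*Definition 2*

The control has an *upcrossing* of $v$ at moment $n$ if $u_{n-1}\le v<u_n$, and a *downcrossing* if $u_{n-1}>v\ge u_n$. The total number of crossings is $\nu(v)$.

A *phase* is a maximal run of moments on which $u_n=\gamma$, or on which $u_n=\delta$, or on which $u_n\in(\gamma,\delta)$. The control has the *three-phase form* if $u_n\le u_{n-1}$ for all $n$, with equality only when the common value is $\gamma$ or $\delta$.

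**Proposition 4.1**

Let $u_{n-1}\ne u_n$. If $u_{n-1}\le v\le u_n$, then $E_v(K_n)<0$. If $u_{n-1}\ge v\ge u_n$, then $E_v(K_n)>0$.

*Proof*

In the first case $u_{n-1}<\delta$ and $u_n>\gamma$, so (2) gives $p_{n-1}\le0\le p_n$. By (3),
$$W_2(K_{n-1},K_n)+\rho W_1(K_n,K_{n+1})\le0 .$$
Moreover $g_v^{-1}(K_n)\le K_{n-1}$ and $g_v(K_n)\le K_{n+1}$, and at least one of these inequalities is strict. The horizontal and vertical sections of $D$ are intervals. Hence (A3) shows that $E_v(K_n)$ is strictly smaller than the displayed sum. In the second case all the inequalities are reversed. ∎

**Proposition 4.2**

There is a moment $t\in\{0,\dots,N\}$ such that
$$K_0<\dots<K_t\ge K_{t+1}\ge\dots\ge K_N .$$

*Proof*

Suppose $K_{n+1}\le K_n$, with $L=N-n\ge2$. We show that capital never rises afterwards.

The path $x_j=K_{n+j}$, $0\le j\le L$, is optimal for horizon $L$. The path $y_j=x_{j+1}$, $0\le j\le L-1$, is optimal for horizon $L-1$, and $y_0\le x_0$. For $j\le L-1$ put $\bar x_j=\max(x_j,y_j)$ and $\bar y_j=\min(x_j,y_j)$, and let $\bar x_L=g_\gamma(\bar x_{L-1})$.

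If two points of $D$ are not ordered coordinatewise, the rectangle they span lies in $D$, because $g_\gamma$ and $g_\delta$ are increasing. So $\bar x$ and $\bar y$ are admissible, and (A3) gives, for $j\le L-2$,
$$W(\bar x_j,\bar x_{j+1})+W(\bar y_j,\bar y_{j+1})\ge W(x_j,x_{j+1})+W(y_j,y_{j+1}).$$
In the last step both $x$ and $\bar x$ use the rate $\gamma$, and $\bar x$ has at least as much capital, hence at least as much utility.

The sum of the performances of $\bar x$ and $\bar y$ is therefore at least that of $x$ and $y$. Since $\bar x_0=x_0$ and $\bar y_0=y_0$, the path $\bar x$ is optimal. Theorem 3.1 gives $\bar x=x$, that is, $x_{j+1}\le x_j$ for all $j\le L-1$. ∎

**Theorem 4.1** (The rule of signs)

Under (A1)–(A3), for every horizon and every initial capital,
$$\nu(v)\le S(v)+1\qquad\text{for all }v\in(\gamma,\delta).$$
If $S(v)\le S$ for all $v\in(\gamma,\delta)$, the optimal control has at most $2S+3$ phases.

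*Proof*

Fix $v$. Call the step from $K_n$ to $K_{n+1}$ *high* if $u_n>v$, and *low* otherwise. Put
$$P=\{K>0:g_v(K)>K\},\qquad Q=\{K>0:g_v(K)\le K\}.$$
Since $f(K)/K$ is non-increasing, every point of $P$ is smaller than every point of $Q$. Since $g_v$ is increasing, it maps each of the two sets into itself. Consequently:

i) A low step that starts in $P$ ends in $P$. A low step that raises capital starts and ends in $P$.

ii) A high step that does not raise capital starts and ends in $Q$.

At a crossing, one of the two adjacent steps is low and the other is high. Let $t$ be as in Proposition 4.2. A crossing at $n<t$ has $K_n\in P$, by i). A crossing at $n>t$ has $K_n\in Q$, by ii). A crossing at $t$ is a downcrossing, since an upcrossing would put $K_t$ in both $P$ and $Q$.

Let $\mathcal A$ be the set of crossing moments $n<t$, and $\mathcal B$ the set of those with $n\ge t$. By Proposition 4.1, $E_v(K_n)$ is negative at upcrossings and positive at downcrossings. Its sign therefore alternates from one crossing to the next.

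The values $K_n$ increase strictly along $\mathcal A$. They decrease along $\mathcal B$, also strictly, since consecutive signs differ. If $\mathcal A$ or $\mathcal B$ is empty, we already have $S(v)\ge\nu(v)-1$.

Suppose neither is empty. Every value of capital at a moment of $\mathcal B$ exceeds every value at a moment of $\mathcal A$, since it either equals $K_t$ or lies in $Q$.

We claim that the last moment $n$ of $\mathcal A$ is an upcrossing. Otherwise the first moment $\ell$ of $\mathcal B$ would be an upcrossing, so that $\ell>t$ and $K_\ell\in Q$. But the steps from $K_n\in P$ to $K_\ell$ would all be low, and i) would give $K_\ell\in P$. This proves the claim.

The last moment of $\mathcal B$ is a downcrossing, because $u_{N-1}=\gamma<v$. Now list $\mathcal A$ in the order of time, followed by $\mathcal B$ in the reverse order. Along this list capital increases strictly. The sign of $E_v$ alternates within each of the two parts, and by the last two observations it also changes at their junction. Hence $S(v)\ge\nu(v)-1$.

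For the second statement, choose $\gamma<v_1<v_2<\delta$ so that no $u_n$ lies in $(\gamma,v_1]$ or in $(v_2,\delta)$. Every change of phase is a crossing of $v_1$ or of $v_2$, so there are at most $2(S+1)$ changes. ∎

**Corollary**

Suppose that for each $v\in(\gamma,\delta)$ there are no $y<y'$ with $E_v(y)<0<E_v(y')$. Then the optimal control is first non-decreasing and then non-increasing. If $K_1>K_0$, it is non-increasing throughout.

*Proof*

Here $S(v)\le1$, so $\nu(v)\le2$. If $u_j<\min(u_i,u_k)$ for some $i<j<k$, an intermediate level is crossed at least three times, since $u_{N-1}=\gamma$. This is impossible, which proves the first statement.

Let $K_1>K_0$, and suppose $u_{n-1}<v<u_n$. The only crossings of $v$ are then the upcrossing at $n$ and a downcrossing at some $\ell>n$. The steps before $n$ are low, so $K_n\in P$ by i). The steps from $n$ to $\ell$ are high, so $K_\ell>g_v^{\ell-n}(K_n)>K_n$. But $E_v(K_n)<0<E_v(K_\ell)$, contrary to the hypothesis. ∎

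**Theorem 4.2**

Assume (A1)–(A3), and suppose that for all $v\in(\gamma,\delta]$ and $y>0$
$$E_v(y)\le0\ \Longrightarrow\ E_v(g_v(y))\le0. \tag{5}$$
Then the optimal control has the three-phase form, for every horizon and every initial capital.

*Proof*

Suppose not. Let $n$ be the last moment at which $u_{n-1}<u_n$ or $u_{n-1}=u_n\in(\gamma,\delta)$, and put $v=u_n>\gamma$. In the first case $E_v(K_n)<0$, by Proposition 4.1. In the second case $p_{n-1}=p_n=0$, and (3) gives $E_v(K_n)=0$.

Let $\ell>n$ be the first moment with $u_\ell\ne v$. It exists because $u_{N-1}=\gamma$. By the choice of $n$ we have $u_\ell<v$, so $E_v(K_\ell)>0$ by Proposition 4.1. As $K_\ell=g_v^{\ell-n}(K_n)$, this contradicts (5). ∎

## 5. THE MODELS WHICH ALWAYS HAVE THE THREE-PHASE FORM

In this section (A3) is no longer assumed. Besides $M=U_K/U_C$ we use
$$\eta=-\frac{CU_{CC}+KU_{CK}}{U_C}.$$
A *ray* is a half-line $C=cK$ with $c>0$, oriented by increasing $K$.

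The function $M$ is constant on every ray exactly when $U$ is homothetic, that is, $U=\phi\circ h$ with $h>0$ homogeneous of degree one. Indeed, one may take
$$h=K\exp\int_1^{C/K}\frac{ds}{s+M(s,1)},\qquad \phi(t)=U(t,t).$$
In that case $\eta=-h\phi''(h)/\phi'(h)$ is the relative risk aversion of $\phi$.

**Theorem 5.1**

Let $f$ and $U$ satisfy (A1) and (A2). The following statements are equivalent.

a) For all values of $\beta,\mu,\rho,\gamma,\delta,K_0,N$ allowed in 2.1, the optimal control has the three-phase form.

b) For all these values, the optimal control is non-increasing.

c) The function $f$ is linear and, on every ray, $M$ is constant and $\eta$ is non-decreasing.

It is clear that a) implies b). We prove the two remaining implications in turn.

### 5.1. Proof that c) implies a)

A constant factor can be absorbed in $\beta$, so let $f(K)=K$. Put $G=d+v\beta$ and $c=(1-v)\beta$, and write $\eta(y)$ for $\eta(cy,y)$. Then $g_v(y)=Gy$ and $ya'(y)/a(y)=-\eta(y)$. For any $U$, formula (4) becomes
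$$\frac{E_v(y)}{a(y)}=\rho\,[G+c+m(y)]-e^{I(y)},\qquad I(y)=\ln G\int_0^1\eta(yG^{s-1})\,ds. \tag{6}$$
At the point $(y,Gy)$ we also have
$$W_{12}=-GU_{CC}+\eta\,U_C/y. \tag{7}$$

By concavity, $\frac{d}{dy}U(cy,y)=(c+m)a(y)$ is non-increasing. Since $m$ is constant, $a'\le0$, that is, $\eta\ge0$. So (7) gives (A3).

Next,
$$I(Gy)-I(y)=\int_0^1\ln G\,\bigl[\eta(yG^{s})-\eta(yG^{s-1})\bigr]\,ds\ge0,$$
because the two factors never have opposite signs, whether $G\ge1$ or $G<1$. By (6), $E_v/a$ does not increase from $y$ to $Gy$. Thus (5) holds, and Theorem 4.2 applies. ∎

The same computation covers some non-homothetic utilities.

**Proposition 5.1**

Let $f(K)=K$ and $\rho(1-\mu+\beta)>1$. Suppose that $U$ satisfies (A2) and that, on every ray, $M$ is non-increasing and $\eta$ is non-negative and non-decreasing. Then the optimal control has the three-phase form.

*Proof*

Again (7) gives (A3). If $G>1$, the right-hand side of (6) is non-increasing in $y$, so (5) holds. If $G\le1$, then $I\le0$ and $E_v/a\ge\rho(d+\beta)-1>0$, so (5) holds vacuously. ∎

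For $\rho=1$ the restriction on the parameters is the hypothesis $\beta>\mu$ of [8].

### 5.2. Two lemmas

For the constant control $v\in(0,1)$, with trajectory $x_n=g_v^n(K_0)$, equation (3) gives
$$p_n=\sum_{j=n+1}^{N-1}\pi_{n,j-1}E_v(x_j)-\pi_{n,N-1}\,a(x_{N-1}),\qquad \pi_{n,j}=\prod_{i=n+1}^{j}\rho g_v'(x_i). \tag{8}$$
Empty products are equal to 1.

**Lemma 5.1**

Let $p_n$ be given by (8), and let $[\gamma,\delta]=[v-\omega,v+\omega]$ with $\omega>0$ small enough. Then the optimal control equals $\delta$ wherever $p_n>0$, and equals $\gamma$ wherever $p_n<0$.

*Proof*

By (1) and continuity, if $p_n\ne0$ then $\partial V/\partial u_n$ has the sign of $p_n$ on the whole cube $[\gamma,\delta]^N$. ∎

In the second lemma, capital moves slowly along a given ray. Let $f(K)=K$ and fix $c>0$. For small $\varepsilon\ne0$ put
$$\mu=\tfrac12,\qquad \beta=e^\varepsilon+c-\tfrac12,\qquad v=(e^\varepsilon-\tfrac12)/\beta. \tag{9}$$
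Then $G=e^\varepsilon$ and $(1-v)\beta=c$, so the functions $a,m,\eta$ do not depend on $\varepsilon$.

**Lemma 5.2**

Let $\varepsilon\to0$ with a fixed sign, and let $\rho=\rho(\varepsilon)\to\rho_0\in(0,1)$. Suppose that, for $\tau=0$ or $\tau=1$, the function $E_v/|\varepsilon|^\tau$ converges locally uniformly to a continuous function $\bar E$. Let $y_0,\dots,y_r$ satisfy $\bar E(y_i)\ne0$, and be strictly increasing if $\varepsilon>0$ and strictly decreasing if $\varepsilon<0$.

Then, for all small $|\varepsilon|$, there are bounds $\gamma<v<\delta$, a horizon $N$ and moments $n_0<\dots<n_r<N-1$ with the following property. The optimal control from $K_0=y_0$ has $u_{n_i}=\delta$ if $\bar E(y_i)>0$, and $u_{n_i}=\gamma$ if $\bar E(y_i)<0$.

*Proof*

Take $n_i=\lfloor\varepsilon^{-1}\ln(y_i/y_0)\rfloor$ and $N=n_r+1+\lceil1/|\varepsilon|\rceil$. The points $x_n=y_0e^{n\varepsilon}$, $n<N$, remain in a fixed compact subset of $(0,\infty)$, and $x_{n_i+j}\to y_i$ for each fixed $j$.

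We have $\pi_{n,j}=(\rho G)^{j-n}$, and $\rho G\le q<1$ for small $|\varepsilon|$. For $n=n_i$, the last term of (8) is thus $O(q^{1/|\varepsilon|})=o(|\varepsilon|)$. Dominated convergence gives
$$p_{n_i}/|\varepsilon|^\tau\longrightarrow\bar E(y_i)/(1-\rho_0).$$
It remains to apply Lemma 5.1. ∎

### 5.3. Proof that b) implies c)

**Step 1) $f$ is linear.**

Suppose $f''(k)<0$ for some $k$. Then $\theta=kf'(k)/f(k)$ lies in $(0,1)$. For $\mu\in(0,1)$ choose
$$\beta=\frac{1+\mu\theta}{f'(k)},\qquad v=\frac{\mu\theta}{1+\mu\theta}.$$
With this choice,
$$g_v(k)=k,\qquad \lambda:=g_v'(k)=1-\mu(1-\theta)\in(0,1),\qquad d+\beta f'(k)=1+\lambda .$$
Also $(1-v)\beta=1/f'(k)$, so the functions $a$ and $m$ do not depend on $\mu$.

Let $\rho_0=1/(1+\lambda+m(k))<1$. For $\rho=\rho_0$, formula (4) gives $E_v(k)=0$ and
$$\rho_0^{-1}E_v'(k)=a\,(\beta f''+m')+a'\Bigl(\lambda+m-\frac{1+m}{\lambda}\Bigr),$$
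all functions being evaluated at $k$.

Both $\beta$ and $\lambda$ are non-constant affine functions of $\mu$. If $a'(k)\ne0$, the right-hand side is not affine in $\mu$. If $a'(k)=0$, it is affine with non-zero slope. In either case we can fix $\mu$ with $E_v'(k)\ne0$.

There is then a bounded open interval $J$, with $k$ as an endpoint, on which $E_v<0$ and $\sup g_v'<1$. For $K_0\in J$, the points $x_n$ remain in $J$ and tend to $k$. As $N\to\infty$, the expression (8) tends to
$$p_n^\infty(\rho)=\sum_{j>n}\pi_{n,j-1}E_v(x_j).$$
The series converges uniformly for $\rho\in(0,1]$, and $p_0^\infty(\rho_0)<0$.

Choose $\rho\in(\rho_0,1)$ so close to $\rho_0$ that still $p_0^\infty(\rho)<0$. For this $\rho$ we have $E_v(k)>0$ by (4), so $p_n^\infty(\rho)>0$ for some $n>0$. For large $N$ it follows that $p_0<0<p_n$. Lemma 5.1 now yields $u_0=\gamma<\delta=u_n$, contrary to b).

Hence $f''\equiv0$, and by (A1) we may take $f(K)=K$. Fix a ray $C=cK$ and use the parameters (9).

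**Step 2) $M$ is constant on the ray.**

Suppose $m(y_0)<\bar m<m(y_1)$. Give $\varepsilon$ the sign of $y_1-y_0$, and take $\rho=1/(1+c+\bar m)$. By (6), Lemma 5.2 applies with $\tau=0$ and $\bar E=\rho a\,(m-\bar m)$. It yields $u_{n_0}=\gamma<\delta=u_{n_1}$, contrary to b).

**Step 3) $\eta$ is non-decreasing on the ray.**

Suppose $y_0<y_1$ and $\eta(y_0)>\bar\eta>\eta(y_1)$. Take $\varepsilon>0$ and $\rho=G^{\bar\eta}/(G+c+m)$, which tends to $1/(1+c+m)<1$. By (6),
$$E_v(y)=a(y)\Bigl[e^{\varepsilon\bar\eta}-\exp\Bigl(\varepsilon\int_0^1\eta(ye^{\varepsilon(s-1)})\,ds\Bigr)\Bigr]. \tag{10}$$
Lemma 5.2 applies with $\tau=1$ and $\bar E=a\,(\bar\eta-\eta)$, and again contradicts b). This completes the proof of Theorem 5.1. ∎

*REMARK*

The necessity of c) uses discount factors below 1. If only $\rho=1$ and $\beta>\mu$ are considered, Proposition 5.1 shows that the class of utilities is strictly larger (see 6.1). We do not characterize that larger class.

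### 5.4. The rule of signs cannot be improved

**Proposition 5.2**

For every integer $S\ge0$ there are a model satisfying (A1)–(A3) and a level $v\in(\gamma,\delta)$ with $S(v)=S$ and $\nu(v)=S+1$.

*Proof*

Put $\Pi(t)=\prod_{i=1}^S(t-i)$ and $\chi=\Pi/(1+\Pi^2)$, so that $|\chi|\le\frac12$. Let $f(K)=K$ and $U=\phi(C)$, where
$$\phi'(C)=\exp\Bigl(-\int_0^{\ln C}(1-\chi(t))\,dt\Bigr).$$
Then (A1)–(A3) hold, $m=0$, and $\eta=1-\chi(\ln C)$. Use the parameters of Step 3 with $c=1$ and $\bar\eta=1$.

By (10), $E_v(e^t)$ has the sign of $\int_{t-\varepsilon}^t\chi$. This integral can vanish only if $t\in[i,i+\varepsilon]$ for some $i\in\{1,\dots,S\}$. For small $\varepsilon$ it is strictly monotone on each such interval, since $\chi'(i)\ne0$. Hence $S(v)\le S$.

On the other hand, $\bar E(y)=a(y)\chi(\ln y)$ has the sign $(-1)^{S-i}$ at $y_i=e^{i+1/2}$, $0\le i\le S$. By Lemma 5.2 the values $u_{n_0},\dots,u_{n_S}$ alternate between $\gamma$ and $\delta$ and end with $\delta$, while $u_{N-1}=\gamma$. So $\nu(v)\ge S+1$. Theorem 4.1 forces equality in both estimates. ∎

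## 6. CONCLUSIONS FOR SOME CONCRETE MODELS

### 6.1. Linear production

Let $h=C^{1-\alpha}K^\alpha$ with $0<\alpha<1$. The MUBELIN utility $U=h$ has $\eta=0$. Theorem 5.1 therefore contains the three-phase theorem of [8] for these $\alpha$, and shows that it needs neither $\beta>\mu$ nor $\rho=1$. The same conclusion holds for $\ln h$, for $h^{1-\sigma}/(1-\sigma)$ with $0<\sigma\ne1$, and for the non-homogeneous utilities $\ln(1+h)$ and $-e^{-h}$.

The utility $\sqrt C+\ln C$ has strictly decreasing relative risk aversion. Its optimal rate therefore rises at some moment, for suitable parameters.

For the additive utility
$$U=\frac{C^{1-\sigma}}{1-\sigma}+b\,\frac{K^{1-s}}{1-s},\qquad b,\sigma,s>0,$$
with logarithms when $\sigma$ or $s$ equals 1, we have $\eta=\sigma$ and $M=bC^\sigma K^{-s}$. The three-phase form holds for all parameters exactly when $s=\sigma$. If $\rho(1-\mu+\beta)>1$, it holds whenever $s\ge\sigma$, by Proposition 5.1.

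### 6.2. Cobb-Douglas production

Let $f(K)=K^\theta$ with $0<\theta<1$. Let $U=h^{1-\sigma}/(1-\sigma)$, or $\ln h$ if $\sigma=1$, where now $0\le\alpha<1$, $\sigma\ge0$ and $\alpha+\sigma>0$. By Theorem 5.1, the three-phase form fails for some parameters. The rule of signs limits the extent of this failure. Put
$$A=\alpha+\sigma(1-\alpha),\qquad \kappa=\theta A-\alpha(1-\sigma).$$

**Proposition 6.1**

Suppose $\theta A\ge\alpha(1-\sigma)(1-\gamma)$, which is automatic if $\kappa\ge0$. Then the following bounds hold for all $\beta,\mu,\rho,\delta,K_0,N$.

| Case | Crossings of any level | Phases |
|---|---|---|
| $\kappa\le0$ | at most 2 | at most 5 |
| $\kappa>0$, $\sigma<1$ | at most 4 | at most 9 |
| $\sigma\ge1$ | at most 3 | at most 7 |

In the first case the optimal rate is first non-decreasing and then non-increasing. It is non-increasing throughout if $K_1>K_0$.

*Proof*

We have $U_C=(1-\alpha)C^{-A}K^{\alpha(1-\sigma)}$ and $M=\frac{\alpha}{1-\alpha}\,C/K$. With $z=\beta K^{\theta-1}$, assumption (A3) reads
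$$A(d+\theta z)>\alpha(1-\sigma)(1-u)z\qquad\text{for }u\in[\gamma,\delta].$$
This follows from the hypothesis, since $Ad>0$.

Fix $v\in(\gamma,\delta)$ and put $G=y/g_v^{-1}(y)$. This is a strictly decreasing function of $y$, and $\beta y^{\theta-1}=G^{\theta-1}(G-d)/v$. Since $a(y)$ is proportional to $y^{-\kappa}$, formula (4) gives
$$\frac{E_v(y)}{a(y)}=-BdG^{\theta-1}+\rho d+BG^\theta-G^\kappa,\qquad B=\frac\rho v\Bigl(\theta+\frac{\alpha(1-v)}{1-\alpha}\Bigr)>0 .$$

If $\kappa\le0$, this expression is increasing in $G$, hence decreasing in $y$. So $S(v)\le1$, and the corollary of Theorem 4.1 applies.

Otherwise we use Descartes' rule for real exponents [14, Part V]. It states that a non-zero sum of powers has no more positive zeros than there are sign changes in its coefficients, ordered by exponent. Four terms give $S(v)\le3$.

Finally, $\kappa-\theta=(\sigma-1)(\alpha+\theta(1-\alpha))$. For $\sigma>1$ the ordered signs are thus $-,+,+,-$, and for $\sigma=1$ at most three terms remain. In both cases $S(v)\le2$. The table now follows from Theorem 4.1. ∎

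For the MUBELIN utility ($\sigma=0$) we have $\kappa<0$, and the hypothesis reduces to $\gamma\ge1-\theta$. Under this restriction, an economy whose optimal capital initially grows keeps a non-increasing rate of investment, in spite of diminishing returns. The case $\alpha=0$ is the classical Ramsey model in discrete time, for which the hypothesis always holds. We do not claim that the entries of the table, or the bound $2S+3$ on phases, are always attained.

## UNE RÈGLE DES SIGNES POUR LE TAUX OPTIMAL D'INVESTISSEMENT

Sous des hypothèses de régularité, de concavité et de complémentarité, le nombre de passages du taux optimal par un niveau donné dépasse d'au plus une unité le nombre de changements de signe d'une fonction explicite. On détermine aussi les modèles réguliers et concaves pour lesquels la structure en trois phases subsiste quels que soient les paramètres, y compris le facteur d'actualisation.

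## ПРАВИЛО ЗНАКОВ ДЛЯ ОПТИМАЛЬНОЙ НОРМЫ НАКОПЛЕНИЯ

При условиях гладкости, вогнутости и дополнительности число пересечений заданного уровня оптимальной нормой накопления не более чем на единицу превосходит число перемен знака явно выписанной функции. Описаны также гладкие вогнутые модели, в которых трёхфазная структура сохраняется при всех значениях параметров, включая коэффициент дисконтирования.
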